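\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ov}{\mathscr{O}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{On the maximal number of stable outliers from the circular law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G$ be an $N\times N$ complex Ginibre matrix and $A$ a deterministic matrix. Dubach, Fares and Thomas proved that the outlier of $G+A$ induced near $z>1$ by a Hermitian $A$ of rank one has a diagonal overlap converging to $(1-|z|^{-2})^{-2}$. For perturbations of rank $o(N)$ and outliers in a fixed compact set, we determine how far this can be improved:
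\begin{enumerate}
\item No such perturbation, whatever its norm or Jordan structure, induces an outlier with an asymptotically smaller overlap.
\item This value can be attained by $k$ outliers at once if and only if $k=o(N/\log N)$.
\end{enumerate}
We also solve the underlying extremal problem without any assumption on $A$. The largest possible expected number of eigenvalues in a disk $\Omega$ with overlap at most $L$ is asymptotic to $(1-L^{-1/2})|\Omega|N/(\pi\log(N/L))$, both for fixed $L>1$ and for $1\ll L\le N^{1-\eps}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The sensitivity of a simple eigenvalue $\la_i$ of a non-normal matrix is measured by its \textit{diagonal overlap}, or squared condition number,
$$
\Ov_{ii}=|\mathbf l_i^*\mathbf r_i|^{-2}\ge 1,
$$
where $\mathbf l_i$ and $\mathbf r_i$ are unit left and right eigenvectors. Let $G$ be an $N\times N$ complex Ginibre matrix, with entries of variance $1/N$. Its bulk overlaps have order $N$ \cite{CM,BD,F18}. Outliers behave differently. Set
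$$
q(z)=\frac{|z|^2}{|z|^2-1},\qquad |z|>1 .
$$
Dubach, Fares and Thomas \cite{DFT} proved that if $G$ is \textit{conditioned} to have an eigenvalue at $z$, its overlap converges to $q(z)$. They also proved that the outlier \textit{induced} near $t>1$ by adding $tvv^*$, with $v$ a unit vector, has an overlap converging to $q(t)^2$.

The second result raises two questions. Can a better choice of perturbation bring $q^2$ down towards $q$? And how many stable outliers can one perturbation induce? We answer both by bounds that hold for $G+A$ with an arbitrary deterministic $A$, together with matching examples. From now on, $\la_i$ and $\Ov_{ii}$ refer to $G+A$.

\subsection{Organization}
Section \ref{sec_one} concerns individual eigenvalues. Define
$$
f_A(z)=\frac1N\Tr\Big((A-z)^*(A-z)+\frac{(\log N)^{18}}{N}\Big)^{-1}.
$$

\begin{theorem}[Optimal constant]\label{thm_one}
Let $\Omega\subset\C$ be compact, $\eps>0$, and let $A=A_N$ be any sequence of deterministic matrices. Almost surely, for large $N$, every eigenvalue $\la_i\in\Omega$ satisfies
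\begin{equation}\label{eq_one}
\Ov_{ii}^{-1/2}\le\big(1-f_A(\la_i)\big)_++\eps .
\end{equation}
In particular, if $\rank A=o(N)$ and $\Omega\subset\{|z|>1\}$, then almost surely, for large $N$,
$$
\Ov_{ii}\ge q(\la_i)^2-\eps\qquad\text{for all }\la_i\in\Omega .
$$
\end{theorem}

The perturbation of \cite{DFT} is thus optimal among all perturbations of rank $o(N)$. In Section~\ref{sec_many} we count stable eigenvalues. Let
$$
\mathcal N_A(\Omega,L)=\#\{i:\ \la_i\in\Omega,\ \Ov_{ii}\le L\},\qquad n_L=\frac{N}{\pi\log(N/L)} .
$$
Our main result is the following.

\begin{theorem}[Maximal number of stable eigenvalues]\label{thm_count}
Let $\Omega\subset\C$ be compact, with boundary of zero area. Suppose that $L=L_N$ is a constant larger than $1$, or that $L\to\infty$ and $\log(N/L)/\log\log N\to\infty$. Put $\beta=\lim L^{-1/2}$. Let $r=r_N\le N$ be integers with $r/n_L\to\infty$ and $r/N\to1-p$. Then
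$$
\lim_{N\to\infty}\ \frac1{n_L}\ \sup_{\rank A\le r}\E\,\mathcal N_A(\Omega,L)=\int_\Omega\Big(1-\frac p{|z|^2}-\beta\Big)_+\dd^2z .
$$
The limit is unchanged if the supremum is restricted to diagonal matrices.
\end{theorem}

Perturbations of rank $o(N)$ correspond to $p=1$. For $r=N$ there is no constraint on $A$, and the limit is $(1-\beta)|\Omega|$. So no matrix produces on average more than $(1+o(1))N/(\pi\log N)$ eigenvalues of bounded overlap per unit area, however generous the bound. Tolerating overlaps up to $N^\alpha$, with $0<\alpha<1$, only multiplies this number by $1/(1-\alpha)$.

We then obtain the exact number of outliers to which the theorem of \cite{DFT} can be extended.

\begin{theorem}[Range of validity of the constant $q^2$]\label{thm_range}
Let $\Omega\subset\{|z|>1\}$ be compact with non-empty interior, and let $k=k_N\ge1$.
\begin{enumerate}
\item If $k=o(N/\log N)$, there are normal matrices $A_N$ of rank $k$ and bounded norm such that, almost surely, $G+A_N$ has for large $N$ eigenvalues $\la_1,\dots,\la_k\in\Omega$ with
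$$\max_{i\le k}|\Ov_{ii}-q(\la_i)^2|\longrightarrow0 .$$
\item Otherwise no deterministic sequence of rank $o(N)$ has this property, even in probability.
\end{enumerate}
\end{theorem}

The closest earlier lower bound is due to Cipolloni, Erd\H os, Henheik and Schr\"oder \cite{CEHS}. For $A$ of bounded norm and general i.i.d.\ noise, they prove $\Ov_{ii}\ge N^{1-\eps}$ in the bulk, that is, where $\frac1N\Tr((A-z)^*(A-z)+\kappa)^{-1}\ge1$ for a fixed $\kappa>0$. This condition excludes outliers. Our bounds are restricted to complex Gaussian noise, but they need neither a bulk condition nor a norm bound. General upper bounds on overlaps are proved in \cite{BKMS,EJ}. For perturbations of fixed rank, the outliers were located in \cite{Tao}, their eigenvectors are studied in \cite{BP}, and mean overlaps are computed in \cite{Zhang}. A logarithmic scale also appears in Fyodorov's study of eigenvector delocalization in the non-Hermitian Rosenzweig--Porter model \cite{F25}; see also \cite{CEH}. We are not aware of earlier work on the extremal problem of Theorem \ref{thm_count}.

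Section \ref{sec_conclusion} compares these results with the conditioned case. Three estimates on determinants and singular values are proved in the appendix.

\subsection{Notations and assumptions}
In all proofs we multiply the matrices by $\sqrt N$, which does not change overlaps. We keep the letter $A$ for the rescaled perturbation, and write
$$
M=A+X,\qquad \Omega_N=\sqrt N\,\Omega,\qquad K=(\log N)^6 .
$$
Here $X$ is \textit{standard}: its entries are independent centered complex Gaussians of variance $1$. For a square matrix $B$ with singular values $b_j$, the smallest being $\smin(B)$, set
$$
\phi(B,s)=\sum_j\log(b_j^2+s),\qquad h(B,s)=\sum_j\frac1{b_j^2+s},\qquad h_2(B,s)=\sum_j\frac1{(b_j^2+s)^2}.
$$
We abbreviate $\phi_z(s)=\phi(A-z,s)$ and $h_z(s)=h(A-z,s)$. After rescaling, $f_A$ becomes $z\mapsto h_z(K^3)$. The min-max principle gives two facts.
\begin{itemize}
\item[(F1)] Replacing $B$ by $B-\zeta$ moves each $b_j$ by at most $|\zeta|$. Hence it changes $b_j^2+s$ by a factor between $e^{-|\zeta|/\sqrt s}$ and $e^{|\zeta|/\sqrt s}$.
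\item[(F2)] If $\rank A\le r$, then $A-z$ has at least $N-r$ singular values that are at most $|z|$.
\end{itemize}
An event has \textit{overwhelming probability} if it fails with probability $O(N^{-\gamma})$ for every $\gamma$, uniformly in $A$. Almost sure statements come from the Borel--Cantelli lemma, so they hold for any coupling of the different $N$. Nets of a set are always chosen inside that set. We write $\DD(z,\varrho)$ for an open disk, $|\Omega|$ for area, and $a\ll b$ for $a=o(b)$.

\section{Stability of a single induced outlier}\label{sec_one}

The proof of Theorem \ref{thm_one} has two steps. We first show that a stable eigenvalue can only lie where $h_z<1$. At such points, a Schur complement then gives the sharp constant. The next two lemmas are proved in the appendix. In both, $B$ is deterministic and $X$ is standard, of size $n\times n$.

\begin{lemma}[Regularized determinants]\label{lem_det}
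Let $\Lambda(\eta)=\phi(B+X,\eta^2)$ and $\psi_\eta(v)=\phi(B,v^2)-(v-\eta)^2$ for $v\ge0$.
\begin{itemize}
\item[(a)] $\E e^{\Lambda(\eta)}=\E e^{\phi(B,|\eta+\xi|^2)}$, where $\xi$ is a standard complex Gaussian. If $0\le\eta\le\sqrt n$, then $\psi_\eta$ attains its maximum in $[0,3\sqrt n]$, and $\E e^{\Lambda(\eta)}\le11n\,e^{\max\psi_\eta}$.
\item[(b)] If $0<\eta\le v$, then $\E e^{-\Lambda(\eta)}\le\frac v\eta\exp\big(\frac1{4v\eta}-\psi_\eta(v)\big)$.
\item[(c)] $0\le\E\Lambda(0)-\max\psi_0\le\log(11n)$.
\end{itemize}
\end{lemma}

\begin{lemma}[Dimension-free resolvent bound]\label{lem_gap}
For $0<\eps<1$ there is $c=c(\eps)>0$ with the following property. If $f=h(B,0)\le1-\eps$ and $\smin(B)\ge b\ge1/c$, then with probability at least $1-e^{-cb^2}$,
$$
\smin(B+X)\ge cb\qquad\text{and}\qquad\Big|h(B+X,0)-\frac f{1-f}\Big|\le\eps .
$$
\end{lemma}

The first step uses the partial Schur decomposition, as in \cite{F18,Zhang}.

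\begin{proposition}[Location of stable eigenvalues]\label{prop_loc}
Let $\Omega$ be compact and $1\le L\le N/K$. With overwhelming probability, every eigenvalue $\la_i\in\Omega_N$ of $M$ with $\Ov_{ii}\le L$ satisfies
$$h_{\la_i}(KL)<1-\frac1{20L}.$$
\end{proposition}

\begin{proof}
Let $\mathcal B=\{z\in\Omega_N:h_z(KL)\ge1-\frac1{20L}\}$. Define $\eta$ by $20L\eta=\sqrt{KL}$. Then $L\eta^2=K/400$, and $N^{-1/2}\le\eta\le\sqrt N$ for large $N$.

Fix $z\in\mathcal B$ and apply Lemma \ref{lem_det} to $B=A-z$. For $0<v<\sqrt{KL}$,
$$
\psi_\eta'(v)=2\eta-2v\big(1-h_z(v^2)\big)>0 .
$$
So $\psi_\eta$ has a maximizer $v\in[20L\eta,3\sqrt N]$. By (a), (b) and Markov's inequality, outside an event of probability $O(Ne^{-K/800})$,
$$
\Lambda(\eta)\le\psi_\eta(v)+\tfrac12L\eta^2,\qquad\Lambda(2\eta)\ge\psi_{2\eta}(v)-\tfrac12L\eta^2 .
$$
As $\phi$ is concave in $s$, it follows that
$$
3\eta^2h(M-z,\eta^2)\ge\Lambda(2\eta)-\Lambda(\eta)\ge2v\eta-3\eta^2-L\eta^2\ge36L\eta^2 .
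$$
We apply this on an $\eta$-net of $\mathcal B$ with $O(N^2)$ points and use (F1). With overwhelming probability,
\begin{equation}\label{eq_many_small}
h(M-z,\eta^2)\ge12L/e\ge4L\qquad\text{for all }z\in\mathcal B .
\end{equation}

Now choose an eigenvalue $\la$ of $M$ uniformly at random, with overlap $\Ov$, and write
$$
M-\la=U\begin{pmatrix}0&w\\0&T\end{pmatrix}U^*,
$$
where the unitary $U$ is a measurable function of the right eigenline. The Jacobian of this parametrization is proportional to $|\det T|^2$ and does not involve $w$; see \cite[Section 3]{Zhang}. Given $(U,\la,T)$, the row vector $w$ is therefore Gaussian with identity covariance and some mean. With $H=(T^*T+\eta^2)^{-1}$ we have
$$
\Ov=1+\|wT^{-1}\|^2\ge wHw^*,\qquad
\E\big(e^{-\eta^2wHw^*}\,\big|\,U,\la,T\big)\le\det(1+\eta^2H)^{-1}\le e^{-\frac12\eta^2\Tr H}.
$$
Here we used that a non-zero mean only decreases the Laplace transform, and that $\eta^2H\le1$. Hence $\PP(\Ov\le L,\ \Tr H\ge3L)\le e^{-K/800}$. Multiplying by $N$, we see that with overwhelming probability no eigenvalue has both $\Ov\le L$ and $\Tr H\ge3L$.

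Finally, $(M-\la)^*(M-\la)$ is unitarily equivalent to $0\oplus(T^*T+w^*w)$. If $\la\in\mathcal B$, then \eqref{eq_many_small} gives $\Tr H\ge4L-\eta^{-2}\ge3L$, so $\Ov>L$.
\end{proof}

For the second step we extend the Schur complement argument of \cite[Section 3]{DFT} to blocks of growing size.

\begin{lemma}[Block estimates]\label{lem_block}
Fix $\eps>0$. Let $B$ be $n\times n$, with $f=h(B,0)\le1-\eps$ and $\smin(B)\ge b$, and let $1\le m\le m'\ll b^2$. Let $X',Y,Z$ be independent standard matrices of sizes $n\times n$, $m\times n$, $n\times m$, and put $R=(B+X')^{-1}$. Let $P_1,P_2,P_3$ be deterministic contractions of sizes $m\times n$, $n\times m$, $n\times n$. With probability $1-O(e^{-m'})$,
$$
\|R\|=O(1/b),\qquad\|YRZ\|=O(\sqrt{m'}),\qquad\|P_1RZ\|+\|YRP_2\|+\|YRP_3RZ\|=o(1),
$$
and for all unit vectors $x\in\C^m$,
$$
1+\|RZx\|^2=\frac1{1-f}+o(1),\qquad1+\|(YR)^*x\|^2=\frac1{1-f}+o(1).
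$$
The error terms depend only on $\eps$ and on $m'/b^2$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem_gap} once with $\eps$, and once with a parameter tending slowly to $0$. With probability at least $1-2e^{-m'}$ we get $\|R\|=O(1/b)$ and $\|R\|_{\rm HS}^2=f/(1-f)+o(1)$.

Let $P$ be independent of $Z$. Bernstein's inequality on a $\frac14$-net of the unit sphere of $\C^m$ shows that, with probability at least $1-2e^{-m'}$,
$$
\big\|Z^*P^*PZ-\|P\|_{\rm HS}^2\big\|\le C\big(\sqrt{m'}\,\|P\|\,\|P\|_{\rm HS}+m'\|P\|^2\big).
$$
On this event $\|PZx\|=\|P\|_{\rm HS}+O(\sqrt{m'}\|P\|)$ for all unit $x$. The same holds with $Y^*$ in place of $Z$. Taking $P=R$ and $P=R^*$ gives the last two claims, and in particular $\|YR\|=O(1)$. The matrices $P_1R$, $(RP_2)^*$ and $YRP_3R$ have rank at most $m$ and norm $O(1/b)$, which gives the $o(1)$ bound. Taking $P=YR$ gives the bound on $YRZ$.
\end{proof}

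\begin{proof}[Proof of Theorem \ref{thm_one}]
We show that \eqref{eq_one} holds with overwhelming probability. Assume $\eps<1$ and put $L=\eps^{-2}$. Only eigenvalues with $\Ov_{ii}\le L$ need to be considered. By Proposition \ref{prop_loc}, they lie in $\{z\in\Omega_N:h_z(KL)\le1-\frac1{20L}\}$. This set has a $1$-net with $O(N)$ points. It is enough to fix a point $z$ of the net and treat the eigenvalues $\la$ with $|\la-z|\le1$.

We first split the singular values $b_j$ of $A-z$ at a level below which there are few of them. Let $m(t)=\#\{j:b_j^2\le t\}$. For large $N$,
$$
\int_{K^2}^{K^3}\frac{m(t)}{4t^2}\,\dd t\le\int_0^\infty\frac{m(t)}{(t+KL)^2}\,\dd t=h_z(KL)\le1 .
$$
So there is $t\in[K^2,K^3]$ with $m:=m(t)\le4t/\log K$. The sum $f=\sum_{b_j^2>t}b_j^{-2}$ satisfies
\begin{equation}\label{eq_f}
h_z(K^3)-\frac4{\log K}\le f\le\Big(1+\frac LK\Big)h_z(KL)\le1-\frac1{40L}.
\end{equation}
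If $m=0$, Lemma \ref{lem_gap} gives $\smin(M-z)>1$ with overwhelming probability, and there is no eigenvalue to treat.

Otherwise take a singular value decomposition $A-z=U(\Sigma_0\oplus\Sigma_1)V^*$, where $\Sigma_0$ contains the $m$ smallest singular values. Split $U=(U_0,U_1)$ and $V=(V_0,V_1)$ accordingly. Since $U^*XV$ is standard,
$$
U^*(M-z)V=\begin{pmatrix}*&Y\\Z&\Sigma_1+X'\end{pmatrix}
$$
with $X',Y,Z$ independent and standard. Apply Lemma \ref{lem_block} with $B=\Sigma_1$, $b=\sqrt t$, $m'=m+K$ and
$$P_1=U_0^*V_1,\qquad P_2=U_1^*V_0,\qquad P_3=U_1^*V_1 .$$
Its conclusions hold with overwhelming probability.

Let $\mathbf r,\mathbf l$ be unit right and left eigenvectors for $\la$, and write $V^*\mathbf r=(x,x')$ and $U^*\mathbf l=(y,y')$. The vectors $(M-z)\mathbf r$ and $(M-z)^*\mathbf l$ have norm at most $1$. Their second blocks give
$$
x'=-RZx+o(1),\qquad y'=-(YR)^*y+o(1).
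$$
As $\mathbf r$ and $\mathbf l$ are unit vectors, both $\|x\|^2$ and $\|y\|^2$ equal $1-f+o(1)$. Moreover
$$
\mathbf l^*\mathbf r=y^*\big(U_0^*V_0-P_1RZ-YRP_2+YRP_3RZ\big)x+o(1)=y^*U_0^*V_0\,x+o(1).
$$
Therefore $|\mathbf l^*\mathbf r|\le1-f+o(1)$. By \eqref{eq_f} and (F1), this is at most $1-h_\la(K^3)+o(1)$, which proves \eqref{eq_one}.

If $\rank A=o(N)$ and $\Omega\subset\{|z|>1\}$, then (F2) gives $f_A(z)\ge|z|^{-2}-o(1)$ uniformly on $\Omega$. Since $\eps$ is arbitrary, the second assertion follows.
\end{proof}

\section{Stability of many outliers}\label{sec_many}

We now know that stable eigenvalues lie in a deterministic sublevel set of $h_z$. We show by potential theory that such a set contains few eigenvalues, and then construct matrices that attain the bound. The parameters $L,\beta,r,p$ are those of Theorem \ref{thm_count}.

\subsection{The upper bound}
For a subharmonic function $u$, put $\mu[u]=\frac1{4\pi}\Delta u$, and let $\mathcal M_tu(z)$ be the mean of $u$ on the circle $|\zeta-z|^2=t$. Jensen's formula reads
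\begin{equation}\label{eq_jensen}
\mathcal M_tu-u=k_t*\mu[u],\qquad k_t(\zeta)=\log_+\frac t{|\zeta|^2}.
\end{equation}
For $s>0$ and $B=A-z$, differentiation gives
\begin{equation}\label{eq_lap}
0\le\tfrac14\Delta_z\phi_z(s)=s\Tr\big[(B^*B+s)^{-1}(BB^*+s)^{-1}\big]\le s\,h_2(B,s).
\end{equation}
The non-normality of $A$ is handled by the following inequality, proved in the appendix.

\begin{lemma}[Regularized Weyl inequality]\label{lem_weyl}
For every square matrix $B$ and $0<s\le t$,
$$
\frac1{2\pi}\int_0^{2\pi}\phi(B-\sqrt te^{i\vartheta},s)\,\dd\vartheta-\phi(B,s)\le\sum_j\log_+\frac t{b_j^2+s}+10\sqrt{st}\;h(B,s).
$$
\end{lemma}

The function $s\mapsto\phi_z(s)-s$ is strictly concave, and decreasing for $s>N$. It has a unique maximizer $s(z)\in[0,N]$, which is continuous in $z$. If $s(z)>0$, then $h_z(s(z))=1$. For a compact interval $I\subset[0,\infty)$ of positive length, define
$$
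\Phi(z)=\max_{s\ge0}\big(\phi_z(s)-s\big),\qquad\Phi_I(z)=\max_{s\in I}\big(\phi_z(s)-s\big).
$$
These functions are continuous maxima of subharmonic functions, hence subharmonic. The measures $\mu[\Phi]$ and $\mu[\Phi_I]$ agree on the interior of $\{z:s(z)\in I\}$. Up to normalization, $\mu[\Phi]$ is the Brown measure studied in \cite{BC,Zhong}, but we only use the definition above. Set
$$
s_0=K^3L,\qquad\delta=(\log N)^{-6}.
$$
We treat separately the points where $s(z)<2s_0$ and those where $s(z)\ge2s_0$.

\begin{lemma}[Main contribution]\label{lem_core}
Fix a closed square $Q$ and $0<\theta\le2$. Let
$$S=\{z\in\sqrt NQ:\ h_z(s_0)\le\theta,\ s(z)<2s_0\},\qquad\kappa=\sup_{z\in Q}\Big(\theta-\frac p{|z|^2}\Big)_+.$$
Then $\mu[\Phi](S)\le(\kappa|Q|+o(1))\,n_L$, uniformly over $\rank A\le r$.
\end{lemma}

\begin{proof}
Let $\nu$ be the restriction of $\mu[\Phi]$ to $S$, and put $s=2s_0$ and $I=[0,s]$. Then $\nu\le\mu[\Phi_I]$, and $\phi_z(s)-s\le\Phi_I(z)\le\phi_z(s)$ everywhere. Fix $z\in S$ and write $x_j=b_j^2+s$, where the $b_j$ are the singular values of $A-z$. By \eqref{eq_jensen} and Lemma \ref{lem_weyl}, for $t\ge s$,
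\begin{equation}\label{eq_pot}
k_t*\nu(z)\le s+20\sqrt{st}+\sum_j\log_+\frac t{x_j}.
\end{equation}
We integrate against $\dd t/t^2$ from $t_0=Ks$ to $t_1=N/K$. The assumption on $L$ gives $\log(t_1/t_0)\sim\log(N/L)$. The first two terms contribute $O(K^{-1/2})$. The sum contributes at most
$$
\sum_j\Big(\frac1{x_j}-\frac1{t_1}\Big)_+=h_z(s)-\sum_j\frac1{\max(x_j,t_1)}\le\theta-\frac{N-r}{|z|^2+s+t_1}\le\kappa+o(1),
$$
where we used (F2). Write $\langle\nu,\nu'\rangle_t=\int k_t*\nu\,\dd\nu'$. Integrating in $z$ gives
\begin{equation}\label{eq_energy}
\int_{t_0}^{t_1}\langle\nu,\nu\rangle_t\,\frac{\dd t}{t^2}\le(\kappa+o(1))\,\nu(S).
\end{equation}

The kernel $k_t$ has integral $\pi t$ and Fourier transform $4\pi(1-J_0(\sqrt t|\xi|))/|\xi|^2\ge0$, where $J_0$ is the Bessel function. So the Cauchy--Schwarz inequality holds for $\langle\cdot,\cdot\rangle_t$ on measures of finite energy, and $\nu$ has finite energy by \eqref{eq_pot}. Let $\nu'$ be Lebesgue measure on the $\sqrt{t_1}$-neighborhood of $\sqrt NQ$. For $t_0\le t\le t_1$,
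$$
\langle\nu,\nu'\rangle_t=\pi t\,\nu(S),\qquad\langle\nu',\nu'\rangle_t\le(1+o(1))\,\pi tN|Q| .
$$
Hence $\langle\nu,\nu\rangle_t\ge(1-o(1))\,\pi t\,\nu(S)^2/(N|Q|)$. Inserting this in \eqref{eq_energy} proves the lemma.
\end{proof}

\begin{lemma}[Boundary layer]\label{lem_layer}
Fix $C_0>0$, and let
$$S'=\{z:\ |z|\le C_0\sqrt N,\ h_z(s_0)\le1+\delta,\ s(z)\ge2s_0\}.$$
Then $\mu[\Phi](S')=O(N/(\log N)^2)$, uniformly in $A$.
\end{lemma}

\begin{proof}
Split $S'$ into the $O(\log N)$ sets $S_\sigma=\{z\in S':\sigma\le s(z)<2\sigma\}$, where $\sigma=2^js_0\le N$ and $j\ge1$. Put $I=[\sigma/2,2\sigma]$, so that $\mu[\Phi]=\mu[\Phi_I]$ on $S_\sigma$. For $z\in S_\sigma$ and $s=s(z)$,
$$
h_z(s)=1,\qquad\tfrac s2\,h_2(A-z,s)\le h_z(s/2)-h_z(s)\le\delta .
$$
Let $|\zeta-z|\le2\sqrt\sigma$ and $s'\in I$. By (F1), $h_\zeta(s')\le C$ and $h_2(A-\zeta,s')\le C\delta/\sigma$. Since $|\partial_sh|=h_2$ and $|\nabla_\zeta h|\le2\sqrt{hh_2}$, we get $|h_\zeta(s')-1|\le C\sqrt\delta$. Together with \eqref{eq_lap}, this gives
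$$
\Phi_I(\zeta)=\phi_\zeta(\sigma)-\sigma+O(\sigma\sqrt\delta),\qquad\Delta_\zeta\phi_\zeta(\sigma)=O(\delta)
$$
on this disk. By \eqref{eq_jensen} with $t=4\sigma$, it follows that $\mu[\Phi_I](\DD(z,\sqrt\sigma))\le C\sigma\sqrt\delta$. The set $S_\sigma$ is covered by $O(N/\sigma)$ such disks. Summing over $\sigma$ gives $O(\sqrt\delta\,N\log N)$, as claimed.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm_count}]
Fix $0<\eps<\frac12$, with $\eps<\beta$ if $L$ is constant. We use Proposition \ref{prop_loc} and, when $L$ is constant, the bound \eqref{eq_one}. With overwhelming probability, all eigenvalues in $\Omega_N$ with overlap at most $L$ lie in
$$
\mathcal G=\{z\in\Omega_N:\ h_z(s_0)\le\min(1,\,1-\beta+\eps)\}.
$$
Let $\mathcal G'$ be the $(\log N)^2$-neighborhood of $\mathcal G$. Choose a smooth $\chi$ with $\mathbf 1_{\mathcal G}\le\chi\le\mathbf 1_{\mathcal G'}$ and $|\Delta\chi|\le C(\log N)^{-4}$. Lemma \ref{lem_det}(c) says that $\E\log|\det(M-z)|^2=\Phi(z)+O(\log N)$. Hence
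$$
\E\sum_i\chi(\la_i)=\frac1{4\pi}\int\Delta\chi(z)\,\E\log|\det(M-z)|^2\,\dd^2z\le\mu[\Phi](\mathcal G')+O\Big(\frac N{(\log N)^3}\Big).
$$
By (F1), on $\mathcal G'$ we have $h_z(s_0)\le\min(1+\delta,\theta)$ for large $N$, where $\theta=1-\beta+2\eps$. Cover a neighborhood of $\Omega$ by finitely many squares $Q$ of a fixed grid. Since $N/(\log N)^2=o(n_L)$, Lemmas \ref{lem_core} and \ref{lem_layer} yield
$$
\limsup_{N\to\infty}\frac1{n_L}\sup_{\rank A\le r}\E\,\mathcal N_A(\Omega,L)\le\sum_Q|Q|\,\sup_{z\in Q}\Big(\theta-\frac p{|z|^2}\Big)_+ .
$$
It remains to shrink the mesh and the neighborhood, and to let $\eps\to0$.
\end{proof}

\subsection{Extremal perturbations}
Our examples are diagonal, and can be analyzed one eigenvalue of $A$ at a time.

\begin{lemma}[An isolated cluster]\label{lem_cluster}
Fix $\eps>0$. Let $A$ be diagonal, and let $a$ be an eigenvalue of multiplicity $m$, at distance at least $d$ from the others. Suppose that
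$$
f=\sum_{j:\,A_{jj}\ne a}\frac1{|A_{jj}-a|^2}\le1-\eps,\qquad m\le m'\ll\varrho^2\ll d^2 .
$$
There is an event $\mathcal E$ of probability $1-O(e^{-m'})$ on which $M$ has exactly $m$ eigenvalues in $\DD(a,\varrho)$. If $m=1$, the overlap of this eigenvalue is $(1-f)^{-2}+o(1)$ on $\mathcal E$. For any $m$,
\begin{equation}\label{eq_cluster}
\E\Big(\mathbf 1_{\mathcal E}\sum_{\la_i\in\DD(a,\varrho)}\Ov_{ii}\Big)\le C_\eps\,m\varrho^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write
$$M-a=\begin{pmatrix}X_0&Y\\Z&B+X'\end{pmatrix},$$
with $X_0$ of size $m\times m$. Let $\mathcal E_0$ be the event of Lemma \ref{lem_block} with $b=d$, $P_1=0$, $P_2=0$ and $P_3=1$. It is independent of $X_0$. Put $\mathcal E=\mathcal E_0\cap\{\|X_0\|\le C\sqrt{m'}\}$, with $C$ large.

For $|\zeta|\le\varrho$, let $R_\zeta=(B+X'-\zeta)^{-1}=(1-\zeta R)^{-1}R$. On $\mathcal E_0$ we have $\|\zeta R\|=o(1)$. Hence, in operator norm,
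$$
R_\zeta Z=RZ+o(1),\quad YR_\zeta=YR+o(1),\quad YR_\zeta RZ=o(1),\quad YR_\zeta^2Z=o(1).
$$
The eigenvalues $a+\zeta$ of $M$ in the disk correspond to the zeros of $\det F(\zeta)$, where
$$
F(\zeta)=X_0-\zeta-YR_\zeta Z=-\zeta+X_0-YRZ-\zeta\,YR_\zeta RZ .
$$
On $\mathcal E$ we have $\|F(\zeta)+\zeta\|=o(\varrho)$. So for $|\zeta|=\varrho$, the segment from $-\zeta$ to $F(\zeta)$ consists of invertible matrices, and the argument principle gives exactly $m$ zeros.

If $m=1$, a right eigenvector is the column $(1,-R_\zeta Z)$ and a left eigenvector is the row $(1,-YR_\zeta)$. As in \cite{DFT}, the overlap is
$$
\frac{(1+\|R_\zeta Z\|^2)(1+\|YR_\zeta\|^2)}{|1+YR_\zeta^2Z|^2}=\frac1{(1-f)^2}+o(1).
$$

For \eqref{eq_cluster} we use \cite[Lemmas 3.2 and 3.3]{BKMS}. The first states that for a matrix $M$ with simple spectrum and an open set $W$,
$$
\pi\sum_{\la_i\in W}\Ov_{ii}=\lim_{x\to0}x^{-2}\,\big|\{z\in W:\smin(M-z)<x\}\big| .
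$$
The second states that $\PP(\smin(X_0+B_0)<x)\le mx^2$ for every deterministic $B_0$. On $\mathcal E_0$, block inversion gives $\|(M-a-\zeta)^{-1}\|\le1+C_\eps\|F(\zeta)^{-1}\|$. Conditioning on $X',Y,Z$, we get for $x<\frac12$
$$
\PP\big(\mathcal E_0,\ \smin(M-a-\zeta)<x\big)\le C'_\eps\,mx^2 .
$$
Integrating over $|\zeta|<\varrho$ and applying Fatou's lemma proves \eqref{eq_cluster}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm_count}]
We may assume that the integral in the theorem is positive. Choose $\eps>0$, finitely many disjoint closed squares $Q_\alpha$ in the interior of $\Omega\setminus\{0\}$, and numbers
$$
0<\kappa_\alpha\le\min_{z\in Q_\alpha}\Big(1-\frac p{|z|^2}-\beta\Big)-2\eps .
$$
Since $\partial\Omega$ has zero area, $\sum_\alpha\kappa_\alpha|Q_\alpha|$ can be made arbitrarily close to the integral.

Let $m=1$ if $L$ is constant, and $m=\lceil L/\log L\rceil$ otherwise. Define
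$$
d_\alpha^2=\frac{\pi m\log(N/L)}{\kappa_\alpha},\qquad d=\min_\alpha d_\alpha .
$$
Then $m\ll d_\alpha^2\ll N$ and $\log(N/d_\alpha^2)\sim\log(N/L)$. Put on the diagonal of $A$ each point of the lattice $d_\alpha\mathbb Z[i]$ that lies in $\sqrt NQ_\alpha$, repeated $m$ times. This uses
$$
k\sim n_L\sum_\alpha\kappa_\alpha|Q_\alpha|
$$
entries, and $k\le r$ for large $N$. Complete the diagonal with $N-r$ zeros and $r-k$ entries equal to $N$.

Let $a=\sqrt Nz$ be a chosen lattice point, with $z\in Q_\alpha$. The points of its own square contribute to $f$ at most
$$
\frac m{d_\alpha^2}\sum_{\substack{x\in\mathbb Z[i]\\0<|x|\le C\sqrt N/d_\alpha}}\frac1{|x|^2}=\frac m{d_\alpha^2}\Big(\pi\log\frac N{d_\alpha^2}+O(1)\Big)=\kappa_\alpha+o(1).
$$
The zeros contribute $p/|z|^2+o(1)$. The other squares contribute $O(k/N)=o(1)$, and the remaining entries $O(1/N)$. Thus $f\le1-\beta-\eps$ for large $N$, and Lemma \ref{lem_cluster} applies. The disks $\DD(a,\varrho)$ are disjoint and contained in $\Omega_N$.

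If $L$ is constant, take $m'=\varrho=\sqrt d$. Each disk then contains, with probability $1-o(1)$, an eigenvalue with overlap at most $(\beta+\eps)^{-2}+o(1)<L$.

If $L\to\infty$, take $m'=m$ and $m\ll\varrho^2\ll\min(L,d^2)$. Each disk contains $m$ eigenvalues on an event $\mathcal E$ of probability $1-o(1)$. By \eqref{eq_cluster}, the expected number of these with overlap above $L$ is $O(m\varrho^2/L)=o(m)$.

In both cases $\E\,\mathcal N_A(\Omega,L)\ge(1-o(1))k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_range}]
(1) Take a closed square $Q$ in the interior of $\Omega$. Let the diagonal of $A$ consist of $N-k$ zeros and $k$ distinct points of $\sqrt NQ$ on a square lattice of mesh $d=c\sqrt{N/k}$, with $c$ small. At such a point $a=\sqrt Nz$, the lattice sum above gives
$$
f=|z|^{-2}+O\Big(\frac{k\log N}N\Big)=|z|^{-2}+o(1),\qquad\text{so}\qquad(1-f)^{-2}=q(z)^2+o(1).
$$
Since $d^2\gg\log N$, we can choose $\log N\ll m'\ll\varrho^2\ll d^2$. The conclusion of Lemma \ref{lem_cluster} then holds at all $k$ points with overwhelming probability. As $\varrho=o(\sqrt N)$, the claim follows from the continuity of $q$.

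(2) Choose $r\ge\rank A_N$ with $N/\log N\ll r\ll N$, so that $p=1$. Given $\eps>0$, cover $\Omega$ by closed squares $Q\subset\{|z|>1\}$ of a grid so fine that $q^2$ varies by at most $\eps$ on each. Apply Theorem \ref{thm_count} to each $Q$ with $L=\max_Qq^2+\eps$. The integrand is $q(z)^{-1}-L^{-1/2}\le\eps$. Hence, for large $N$,
$$
\E\,\#\{i:\ \la_i\in\Omega,\ \Ov_{ii}\le q(\la_i)^2+\eps\}\le C_\Omega\,\eps\,\frac N{\log N}.
$$
If this count is at least $k$ with probability tending to $1$, then $\limsup k\log N/N\le C_\Omega\,\eps$. Since $\eps$ is arbitrary, $k=o(N/\log N)$.
\end{proof}

\section{Conclusion: conditioned and induced outliers compared}\label{sec_conclusion}

The integrand of Theorem \ref{thm_count} can be read as a budget. An eigenvalue with overlap at most $L$ requires $h_z\le1-\beta+o(1)$. The kernel of $A$ uses up $p/|z|^2$ of this. Stable eigenvalues with density $\kappa n_L$ use up at least $\kappa$ more, because every scale between $\sqrt{L/N}$ and $1$ contributes. The same mechanism produces the logarithm in the minimal inverse-square energy of points on a surface \cite{KS}. Lemma \ref{lem_weyl} is what prevents a non-normal $A$ from doing better than a lattice.

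Conditioned outliers have no such budget. Given the whole spectrum of $G$, the product formula of \cite[Theorem 2.2]{BD} yields
$$
\E(\Ov_{ii}\mid\la_1,\dots,\la_N)=\prod_{j\ne i}\Big(1+\frac1{N|\la_i-\la_j|^2}\Big).
$$
Fix any $C>0$ and a closed square $Q\subset\{|z|>1\}$. Prescribe $(C+o(1))N/\log N$ eigenvalues filling a square lattice in $Q$, and place the others in the unit disk $\DD$. Each outlier then has mean overlap at most
$$
\exp\big(\operatorname{dist}(Q,\DD)^{-2}+\pi C/|Q|+o(1)\big),
$$
which is bounded. Suppose instead that as many eigenvalues are induced in $Q$ by some $A$, and fix $0<\alpha<1$. By Theorem \ref{thm_count}, the expected proportion of them with overlap at most $N^\alpha$ is at most $|Q|/(\pi C(1-\alpha))+o(1)$, which is small for large $C$. The two kinds of outliers, which differ by a constant factor in \cite{DFT}, thus differ by a power of $N$ when there are enough of them.

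The proofs use the complex Gaussian law throughout. We do not know whether the constant in Theorem \ref{thm_count} is the same for other i.i.d.\ entries.

\section{Appendix: determinants and singular values of shifted matrices}

Let $B_t=B+W_t$, where $W_t$ is a complex matrix Brownian motion with $W_1=X$. Its generator is $\mathcal L=\sum_{i,j}\partial_{B_{ij}}\partial_{\overline{B}_{ij}}$. For $s>-\smin(B)^2$, put $H=(B^*B+s)^{-1}$ and $\widetilde H=(BB^*+s)^{-1}$. Then $\partial_{B_{ij}}\phi=(HB^*)_{ji}$ and $\partial_{B_{ij}}\partial_{\overline B_{ij}}\phi=sH_{jj}\widetilde H_{ii}$. Therefore
\begin{equation}\label{eq_gen}
\mathcal L\phi=sh^2,\qquad\sum_{i,j}|\partial_{B_{ij}}\phi|^2=h-sh_2 .
\end{equation}
The identity in Lemma \ref{lem_det}(a) is a known duality \cite{Grela,LZ}, whose short proof we recall. Moving the spectral parameter along with the Brownian motion is the method of characteristics; see for instance \cite{vSW}.

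\begin{proof}[Proof of Lemma \ref{lem_det}]
(a) Consider the polynomial $P=\det(B^*B+|\eta|^2)$, with $\eta\in\C$ and $s=|\eta|^2$. By \eqref{eq_gen},
$$
\mathcal LP=(sh^2+h-sh_2)P=(s\partial_s^2+\partial_s)P=\partial_\eta\partial_{\bar\eta}P .
$$
The two operators commute, so $e^{\mathcal L}P=e^{\partial_\eta\partial_{\bar\eta}}P$. This is the stated identity. Polar coordinates then give
$$\E e^{\Lambda(\eta)}\le\int_0^\infty2ve^{\psi_\eta(v)}\,\dd v .$$
For $v\ge3\sqrt n$ we have $\psi_\eta'(v)\le2n/v-2v+2\eta\le-v$. So the maximum is attained in $[0,3\sqrt n]$, and the integral is at most $(9n+2)e^{\max\psi_\eta}$.

(b) Let $a=v-\eta$ and $\eta_t=v-at$ for $0\le t\le1$. Put $\Lambda_t=\phi(B_t,\eta_t^2)$ and $g_t=\eta_th(B_t,\eta_t^2)$. By It\^o's formula and \eqref{eq_gen}, the drift of $e^{-\Lambda_t}$ is at most
$$
\Big(2ag_t-g_t^2+\frac{g_t}{\eta_t}\Big)e^{-\Lambda_t}\le\Big(a+\frac1{2\eta_t}\Big)^2e^{-\Lambda_t}.
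$$
All coefficients are bounded, since $\eta_t\ge\eta$. The claim follows from Gr\"onwall's lemma and
$$
\int_0^1\Big(a+\frac1{2\eta_t}\Big)^2\dd t=a^2+\log\frac v\eta+\frac1{4v\eta}.
$$

(c) The drift of $\Lambda_t$ is $g_t^2-2ag_t\ge-a^2$, so $\E\Lambda(\eta)\ge\psi_\eta(v)$. Let $\eta\downarrow0$ by monotone convergence, and optimize over $v$. The upper bound follows from (a) and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_gap}]
On the domain $\{0<w<\smin(B)\}$, define
$$g(B,w)=w\,h(B,-w^2)=-\tfrac12\partial_w\big[\phi(B,-w^2)\big]>0 .$$
By \eqref{eq_gen}, $\mathcal L\phi(B,-w^2)=-g^2$, and hence $\mathcal Lg=g\,\partial_wg$. Solve $\dot w_t=-g(B_t,w_t)$ from $w_0=b\sqrt{\eps/2}$, up to the time $T$ at which $(B_t,w_t)$ leaves the domain. Then $g_t=g(B_t,w_t)$ is a positive local martingale on $[0,T)$. Consequently it is almost surely bounded on $[0,T)$, and $\E(g_t\mathbf 1_{t<T})\le g_0$.

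If $T\le1$, the decreasing function $w_t$ has a limit $w_T$. Were $w_T>0$, we would have $\smin(B_T)=w_T$ and $g_t\to\infty$, which is impossible. So $w_T=0$ on $\{T\le1\}$, and in all cases $\smin(B_1)\ge w_{T\wedge1}$. Since $g_0\le w_0f/(1-\eps/2)\le w_0(1-\eps/2)$, we obtain
$$
\E\,\smin(B+X)\ge w_0-g_0\ge(\eps/2)^{3/2}\,b=:2c_0b .
$$
The function $\smin$ is $1$-Lipschitz, so Gaussian concentration gives $\smin(B+X)\ge c_0b$ with probability at least $1-e^{-c_0^2b^2}$.

Now let $\tau=f/(1-f)$. We have $fs-s^2/b^2\le\phi(B,s)-\phi(B,0)\le fs$, and $\E e^{f|\eta+\xi|^2}=e^{\tau\eta^2}/(1-f)$. Apply the identity in Lemma \ref{lem_det}(a), and Lemma \ref{lem_det}(b) with $v=\eta/(1-f)$. For $\eta\ge1$, the variable $\Gamma(\eta)=\Lambda(\eta)-\phi(B,0)-\tau\eta^2$ satisfies
$$
\E e^{\Gamma(\eta)}\le\frac1\eps,\qquad\E e^{-\Gamma(\eta)}\le\frac2\eps\exp\Big(\frac{\eta^4}{\eps^4b^2}\Big).
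$$
Fix a small $\theta>0$ and assume $\theta^2b^2\ge2$. With probability at least $1-6\eps^{-1}e^{-\theta^4b^2}$, both $|\Gamma(1)|$ and $|\Gamma(\theta b)|$ are at most $2\theta^4b^2/\eps^4$. By the mean value theorem, there is then $s\in[1,\theta^2b^2]$ with
$$
|h(B+X,s)-\tau|=\frac{|\Gamma(\theta b)-\Gamma(1)|}{\theta^2b^2-1}\le\frac{8\theta^2}{\eps^4}.
$$
When $\smin(B+X)\ge c_0b$, we also have $h(B+X,s)\le h(B+X,0)\le(1+\theta^2/c_0^2)\,h(B+X,s)$. Since $\tau\le1/\eps$, it suffices to choose $\theta$ and then $c$ small in terms of $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_weyl}]
By continuity we may assume that $B$ is invertible, of size $n$. Put $\eta=\sqrt s$ and $\rho=\sqrt t$. For $|\omega|=1$,
$$
e^{\phi(B-\rho\omega,s)}=\det\begin{pmatrix}B-\rho\omega&-\eta\\\eta&B^*-\rho\bar\omega\end{pmatrix}.
$$
Multiply the second block column by $\omega$, and the second block row on the left by $-(B^*)^{-1}$. The matrix becomes
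$$
\begin{pmatrix}B&0\\0&(B^*)^{-1}\end{pmatrix}\begin{pmatrix}1&0\\-\eta&\rho\end{pmatrix}-\omega\begin{pmatrix}\rho&\eta\\0&1\end{pmatrix}.
$$
Hence $e^{\phi(B-\rho\omega,s)}=\rho^n|\det B|\,|\det(T_B-\omega)|$, where
$$
T_B=J^{1/2}\big(B\oplus(B^*)^{-1}\big)J^{1/2},\qquad J=\frac1\rho\begin{pmatrix}1&-\eta\\-\eta&\eta^2+\rho^2\end{pmatrix}\otimes I_n>0 .
$$
The mean of $\log|\det(T_B-\omega)|$ over $\omega$ is the sum of $\log_+|\cdot|$ over the eigenvalues of $T_B$. By Weyl's majorant theorem \cite[Theorem II.3.6]{Bhatia}, it is at most the same sum over the singular values. If $B=U\Sigma V^*$, then $T_B=(U\oplus U)\,T_\Sigma\,(V\oplus V)^*$, and $T_\Sigma$ is positive definite. So the singular values of $T_B$ are the eigenvalues of $T_\Sigma$. The mean for $B$ is therefore at most the mean for $\Sigma$, and it remains to treat a scalar $B=b>0$.

In that case the mean of $\log(|b-\rho\omega|^2+s)$ equals
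$$
2\log\frac{\sqrt{(b+\rho)^2+s}+\sqrt{(b-\rho)^2+s}}2 .
$$
If $b\le2\rho$, this is at most $2\log(\max(b,\rho)+\eta)\le\log\max(b^2,t)+2\eta/\rho$. Moreover $2\eta/\rho\le10\eta\rho/(b^2+s)$, because $b^2+s\le5t$. If $b>2\rho$, the mean is at most $2\log(b+s/b)\le\log(b^2+s)+s/b^2$, and $s/b^2\le10\eta\rho/(b^2+s)$. In both cases the lemma follows on subtracting $\log(b^2+s)$.
\end{proof}

\end{document}
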